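# THE FACTOR-TWO THRESHOLD: SMALLEST CHALLENGE BASES UNDER WEIGHT DECAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *route* retains some of the $P$ monitored representations of a trained network and re-optimizes the rest. The KOLO framework executes $2P+1$ routes and reconstructs the others under assumptions on their interactions. We ask how many routes are needed when the only assumption is that the values come from a weight-decayed network, and every route's improvement must be recovered within a factor $D$. For deep linear networks there is a sharp threshold at two. For $D\le2$, the smallest fixed family has exactly $1+\binom{P+1}{2}$ routes. For every fixed $D>2$, it has $\Theta(P\log P)$ routes, and adaptivity does not improve this order. For ReLU networks with at least two layers per monitored block, exactly $1+\binom{P+1}{2}$ routes are needed for every finite $D$, even adaptively. The upper bound rests on a dimension-free matrix inequality: the weight decay removable from a long product is at most $1+o(1)$ times the sum of the amounts removable from two heavily overlapping subproducts.

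## 1 INTRODUCTION

An executable challenge tests a checkpoint by trying to build a better model with the same architecture and objective (Yeganegi et al., 2026). Retaining different sets of representations shows where the available improvement lies. There are $2^P$ such routes. KOLO (Anonymous, 2026) proposes a *measurement basis* of $2P+1$ of them: retain nothing, retain one representation, or retain all but one.

That work gives reconstruction guarantees under a declared interaction model, and shows with an abstract set function that some assumption is necessary. But the ideal route values of a network are not an arbitrary set function. Without regularization, KOLO's shielding proposition shows that they depend only on the last retained boundary, so $P+1$ routes determine them all. Weight decay breaks shielding, because the layers between two retained representations may be rebuilt more cheaply.

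We therefore ask: *what is the smallest measurement basis for the routes of a weight-decayed network?* Write
$$Q_P=1+\binom{P+1}{2}.$$
When each route's improvement must be estimated within a factor $D$, the answer is as follows.

| Networks | Factor $D$ | Routes necessary and sufficient |
|---|---|---|
| Linear | $1\le D\le2$ | exactly $Q_P$, for fixed families |
| Linear | fixed $D>2$ | $\Theta(P\log P)$, fixed or adaptive |
| Linear | uniformly in $D\ge3$ | $\Theta(P+P\log P/\log D)$, fixed or adaptive |
| ReLU, two or more layers per block | any finite $D$ | exactly $Q_P$, fixed or adaptive |

The upper bounds hold for all widths, samples, losses and checkpoints. The lower bounds are realized by networks whose route optima we compute exactly.

**Contributions.**

- We prove a two-window inequality for matrix products, with asymptotically optimal constant one and no rank or conditioning hypothesis.
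- We locate the threshold between quadratic and near-linear bases for linear networks, and determine the trade-off between size and accuracy above it.
- We show that for ReLU networks no route can be saved, and that the routes retaining at most two representations form an optimal basis.

**Note:** Section A lists the notation. Proofs are in Sections B–E.

## 2 From routes to windows

The network has $L=P+1$ blocks, each consisting of $r\ge1$ layers $z\mapsto\phi(Wz+b)$. The activation $\phi$ is the identity or ReLU, and may be omitted in the final layer. Let $Z_i(\theta)$ be the output of block $i$ on a finite sample $Z_0$. The objective is
$$J(\theta)=\ell(Z_L(\theta))+\sum_{\text{layers}}\|W\|_F^2 .$$
Biases are unpenalized. The loss $\ell$ takes values in $[0,\infty]$ and is finite at the checkpoint $\theta_t$. Put $J_t=J(\theta_t)$ and $Z_i^t=Z_i(\theta_t)$.

As in KOLO, the ideal value of a route $S\subseteq[P]$ is
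$$V_t(S)=\inf\{J(\theta):Z_i(\theta)=Z_i^t\ \text{for all } i\in S\}.$$
Its *gain* is $\Delta(S)=J_t-V_t(S)$. The *headroom* is $H=\Delta(\varnothing)$.

**Definition 1** (Monitor and distortion). A monitor is a deterministic procedure that is told $J_t$, queries routes, and receives their exact ideal values. It has *distortion* $D\ge1$ if, for all widths, samples, losses and checkpoints, it outputs estimates satisfying
$$\widehat\Delta(S)\le\Delta(S)\le D\,\widehat\Delta(S)\qquad\text{for every }S\subseteq[P].$$
For given $\phi$ and $r$, let $N^{\rm fix}(P,D)$ be the least number of queries when they are fixed in advance. Let $N^{\rm ad}(P,D)$ be the least worst-case number when they may depend on earlier answers.

For an interval of blocks $I=[a,b]$ with $b<L$, let $c(I)$ be the infimal penalty with which those blocks can map $Z^t_{a-1}$ to $Z^t_b$. If $b=L$, leave the output free and add the loss. Define
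$$g(I)=\sum_{i\in I}c(\{i\})-c(I),\qquad g_0=\Delta([P]).$$

A *window* is an interval of at least two blocks. It is *inner* if it avoids block $L$. A route cuts $[L]$ into intervals, and its windows are the pieces of length at least two. The route $R_I=[P]\setminus[a,b-1]$ has $I=[a,b]$ as its only window.

**Proposition 2** (Window decomposition). *The function $g$ is nonnegative and nondecreasing under inclusion, and*
$$\Delta(S)=g_0+\sum_{I\text{ a window of }S}g(I).\tag{1}$$
*The $Q_P$ routes with $|S|\le2$ determine every route exactly. Hence $N^{\rm ad}\le N^{\rm fix}\le Q_P$.*

The question is whether networks constrain the $Q_P$ numbers in (1) enough to make most of them approximately redundant.

## 3 When near-linearly many routes determine the rest

### 3.1 TWO OVERLAPPING WINDOWS CONTROL THEIR UNION

We use a standard formula (Shang et al., 2020; Dai et al., 2021). If every intermediate width is at least $\operatorname{rank}A$, then
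$$\min_{W_n\cdots W_1=A}\ \sum_{i=1}^n\|W_i\|_F^2=n\sum_j\sigma_j(A)^{2/n},\tag{2}$$
where $\sigma_j$ denotes the singular values. The penalty removable from factors $a,\dots,b$ of a product is therefore
$$h[a,b]=\sum_{i=a}^b\|W_i\|_F^2-(b-a+1)\sum_j\sigma_j(W_b\cdots W_a)^{2/(b-a+1)}.$$

**Theorem 3** (Two-window inequality). *Let $W_1,\dots,W_n$ be real matrices of any compatible sizes, and let $1\le m<n/2$ be an integer. Then*
$$h[1,n]\le(1+2\sqrt\vartheta)^2\,\big(h[1,n-m]+h[m+1,n]\big),\tag{3}$$
*where, with $1/0=\infty$,*
$$\vartheta=\min\left\{\frac{n}{n-2m},\ \frac1{\log(\lfloor n/2\rfloor/m)}\right\}.$$

The constant tends to one as $m/n\to0$. No smaller limit is possible: for the scalar factors $0,1,\dots,1$, the three values of $h$ in (3) are $n-1$, $n-m-1$ and $0$.

The proof treats squared weights as masses on a layered graph. Removable penalty then becomes a relative-entropy distance to the conserved flows. We splice the optimal flows of the two windows at two layers where repairing the mismatch is cheap.

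### 3.2 WHERE THE FACTOR TWO COMES FROM

By Theorem 3, the gain of a long window lies between the larger of two subwindow gains and roughly their sum. The remaining ambiguity is whether both subwindows remove the same waste.

A *linear channel* with profile $w\in(0,\infty)^L$ is a width-one network with weight $\sqrt{w_i/r}$ in each layer of block $i$. When its output must be preserved, its window gains are
$$g^w(I)=\sum_{i\in I}w_i-|I|\prod_{i\in I}w_i^{1/|I|}.\tag{4}$$
Write $g^A$ for the limit as $w$ tends to the indicator of a set $A$. For a window $I=[a,b]$ of length $k$, put
$$u=g^{[a+1,b]}+g^{[a,b-1]},\qquad u'=g^{[a,b]}+g^{[a+1,b-1]}.\tag{5}$$
In $u$, two channels are each broken at one end of $I$. In $u'$, one channel is broken at both ends and the other is intact. These vectors agree on every window except $I$, where
$$u(I)=2(k-1),\qquad u'(I)=k-2.$$
Thus $u(I)>2u'(I)$, and the ratio tends to two as $k$ grows.

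### 3.3 THE SIZE OF THE SMALLEST BASIS

**Theorem 4** (Factor-two threshold). *Let $\phi$ be the identity and let $r\ge1$.*

*(i) For $1\le D\le2$, $\;N^{\rm fix}(P,D)=Q_P$.*

*(ii) For $D>2$ and $\delta=\frac13\exp\!\big(-4/(\sqrt{D/2}-1)^2\big)$,*
$$N^{\rm fix}(P,D)\le P+1+P\log_{1+\delta}P.$$

*(iii) For every integer $s\ge1$,*
$$N^{\rm fix}(P,40^s)\le2P+1+\frac Ps\log_{3/2}P.$$

*(iv) For every $D\ge1$,*
$$N^{\rm ad}(P,D)\ge\frac P5\left(1+\frac{\log(P+1)}{2\log\lceil10D\rceil}\right).$$

Parts (ii)–(iv) give the second and third rows of the table in Section 1. The bases slide windows of geometrically increasing length along the network. Their shortest windows are exactly KOLO's Leave-One routes.

By (iv), every monitor with $O(P)$ queries has distortion $P^{\Omega(1)}$. Constant distortion costs a logarithmic factor more.

## 4 What changes for ReLU networks

### 4.1 Gain can hide in any window

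A ReLU block can halve the negative part of a signal, and a much later block can halve the positive part. A window containing only one of these blocks still has slope one on a half-line, so it needs its full weights. A window containing both simply halves the signal, and smaller weights suffice.

Section E shows that these gains are exact and add across parallel channels. Consequently, no analogue of Theorem 3 holds.

**Theorem 5** (No smaller basis for ReLU). *Let $\phi$ be ReLU and let $r\ge2$.*

*(i) For every finite $D\ge1$, $\;N^{\rm ad}(P,D)=N^{\rm fix}(P,D)=Q_P$.*

*(ii) Fix any family of fewer than $(P+1)^2/8$ routes. There are two checkpoints of width four with the same objective value and the same values on this family, together with a route whose gain is zero at one checkpoint and more than a third of the headroom at the other.*

The conclusion of (ii) holds for KOLO as soon as $P\ge4$, because none of its routes has $[2,4]$ as a window. For $P=8$, part (i) shows that the 37-route family $|S|\le2$, used as a comparison in the KOLO census, is a smallest basis for ideal values.

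### 4.2 Adaptivity helps once a tolerance is allowed

The adaptive lower bound uses gains on widely separated scales. It does not survive an additive tolerance.

**Proposition 6** (Adaptive monitoring with a tolerance). *For any activation and any $\varepsilon,\tau\in(0,1)$, an adaptive monitor with at most $2+2P\lceil\log_{1+\varepsilon}(P/\tau)\rceil$ queries achieves*
$$\widehat\Delta(S)\le\Delta(S)\le(1+\varepsilon)\widehat\Delta(S)+\tau H\qquad\text{for all }S.$$

By Theorem 5(ii), a fixed family needs quadratically many routes for this guarantee when $\tau\le1/3$. Near-linear monitoring of ReLU networks thus requires both adaptivity and a tolerance.

## 5 Related Work

Routes come from Yeganegi et al. (2026), and their use as a measurement basis from Anonymous (2026). The latter also shows that Keep-One passage implies passage of every nonempty ideal route. That statement is one-sided, whereas we study two-sided reconstruction. Its deep-linear theorem excludes factor-dependent regularization.

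Approximating a set function everywhere from value queries was studied for submodular functions by Goemans et al. (2009), and with additive error for subadditive functions by Černý et al. (2026). Proposition 2 is an instance of the low dimension of path costs (Awerbuch and Kleinberg, 2004). Geometrically spaced windows are borrowed from range-minimum tables (Bender and Farach-Colton, 2000).

Lindsey and Menon (2025) use Kempf and Ness (1979) to identify minimum-norm factorizations with balanced ones. For full-rank products, this gives the case of (3) in which the right side vanishes. Stock et al. (2019) minimize weight decay over neuron rescalings. The form of (3) resembles two-block factorization of entropy (Cesi, 2001; Chen, 2023), which relies on weak dependence. No such hypothesis is needed here.

Our proofs borrow the reduction to diagonal rescalings from Kempf–Ness theory, the entropy dual of matrix balancing (Schneider and Zenios, 1990), the use of Hellinger distance in balancing (Altschuler and Parrilo, 2023), and path exchange between flows (Gale and Politof, 1981). The ReLU lower bound adapts the Jacobian bound of Jacot (2023) to finite samples.

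**Conclusion.** Under weight decay, linear networks have fixed bases of size $P\log P$ precisely when a factor larger than two is acceptable. ReLU networks need every one of the $Q_P$ measurements.

These are worst-case results for deterministic monitors and ideal values, and they do not address finite-budget solvers. The ReLU constructions use exponentially large samples, and the constant in Theorem 4(ii) grows very quickly as $D\downarrow2$. We leave open the true growth of that constant, adaptive monitoring of linear networks at $D\le2$, and ReLU networks with $r=1$.

## AI Use Disclosure

An AI system wrote this paper and its proofs. The proofs have not been machine-checked, and no experiments were run.

## A NOTATION

| Term | Meaning |
|---|---|
| $P$, $L$, $r$ | Numbers of boundaries, blocks, and layers per block |
| $\Delta(S)$, $g_0$, $g(I)$ | Gain of a route, of the full route, and of a window |
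| $R_I$ | The route whose only window is $I$ |
| $h[a,b]$ | Penalty removable from matrix factors $a,\dots,b$ |
| Interpolation loss | Zero if $Z_L=Z_L^t$ and infinite otherwise. Any value at least $J_t$ in place of infinity gives the same route values. |
| Idle weight | A weight leaving an input coordinate that is zero on the whole sample |

## B GENERAL FACTS ABOUT MONITORS

*Proof of Proposition 2.* Once the retained representations are fixed, the constraints and the objective separate over the intervals cut out by $S$. Thus $V_t(S)=\sum_Ic(I)$, which gives (1).

For intervals $I'\subseteq I$, concatenating solutions gives
$$c(I)\le c(I')+\sum_{i\in I\setminus I'}c(\{i\}).$$
Hence $g(I)\ge g(I')$, and $g$ vanishes on single blocks.

Finally, for $S=\{s_1<\dots<s_k\}$ with $k\ge2$, expanding both sides in $c$ shows that
$$V_t(S)=\sum_{j=1}^{k-1}V_t(\{s_j,s_{j+1}\})-\sum_{j=2}^{k-1}V_t(\{s_j\}).\qquad\square$$

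*Proof of Proposition 6.* Query $[P]$ and $\varnothing$ to learn $g_0$ and $H$. If $H=0$, all gains vanish. Otherwise, use the thresholds $T_j=H(1+\varepsilon)^{-j}$ for $1\le j\le\lceil\log_{1+\varepsilon}(P/\tau)\rceil$.

For each threshold, run the standard staircase search. Start at $(a,b)=(1,2)$. Increase $a$ if $g([a,b])>T_j$, and increase $b$ otherwise. Stop when $b>L$. This takes at most $2P$ queries. By monotonicity, it identifies every window whose gain exceeds $T_j$.

Let $\widehat g(I)$ be the largest threshold strictly below $g(I)$, or zero if there is none. Then $\widehat g\le g\le(1+\varepsilon)\widehat g+\tau H/P$. Insert $\widehat g$ in (1), which has at most $P$ window terms. □

Both adaptive lower bounds use the following lemma.

**Lemma 7** (Box of checkpoints). *Let checkpoints indexed by $\alpha\in[0,2]^\nu$ have a common objective value, and let every gain $\Delta_\alpha(S)$ be affine in $\alpha$. Suppose there are routes $S_1,\dots,S_\nu$ with*
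$$\Delta_\alpha(S_j)=\sum_i a_{ji}\alpha_i,\qquad a_{ji}\ge0,\qquad a_{jj}>2D\sum_{i\ne j}a_{ji}.$$
*Then $N^{\rm ad}(P,D)\ge\nu$.*

*Proof.* Run the monitor at $\alpha=\mathbf1$. If it makes fewer than $\nu$ queries, some direction $z\ne0$ leaves all the answers unchanged. Scale it so that $\|z\|_\infty=1$ and $z_j=-1$ for some $j$. The monitor has the same transcript at $\mathbf1+z$. But
$$D\,\Delta_{\mathbf1+z}(S_j)\le2D\sum_{i\ne j}a_{ji}<\Delta_{\mathbf1}(S_j),$$
so no estimate is valid at both checkpoints. □

## C THE TWO-WINDOW INEQUALITY

For $f\ge0$ and $w>0$, let $\mathrm{kl}(f,w)=f\log(f/w)-f+w\ge0$.

**Lemma 8.** *We have $(\sqrt f-\sqrt w)^2\le\mathrm{kl}(f,w)$. Moreover, for $0\le F\le f$,*
$$\sqrt{\mathrm{kl}(F,w)}\le\sqrt{\mathrm{kl}(f,w)}+\sqrt2\,(\sqrt f-\sqrt F).\tag{6}$$

*Proof.* By homogeneity, take $w=1$. Put $k(s)=\mathrm{kl}(s^2,1)$. The first claim follows from
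$$k(s)-(s-1)^2=2s(s\log s-s+1)\ge0.$$

For (6), we show that $\sqrt{k(s)}+\sqrt2\,s$ is nondecreasing. Since $k'(s)=4s\log s$, this is clear for $s\ge1$. For $0<s<1$ it suffices that $k'(s)^2\le8k(s)$. With $s^2=\exp(-y)$, this inequality reads $1+y+y^2/2\le\exp(y)$, which holds for $y\ge0$. □

*Proof of Theorem 3.* Padding with zeros changes no value of $h$, so assume the matrices are square and of equal size.

Form a graph whose vertices are the neurons on levels $0,\dots,n$. Layer $i$ consists of all edges from level $i-1$ to level $i$. Give each edge $e$ the mass $w_e$ equal to the square of its matrix entry.

A *potential* is a real function $x$ on vertices that vanishes on levels $0$ and $n$. Write $\nabla_ex$ for its value at the head of $e$ minus its value at the tail. Rescaling each neuron $v$ by $\exp(x(v)/2)$ preserves the product and saves the penalty
$$G(x)=\sum_ew_e\big(1-\exp(\nabla_ex)\big).$$

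**Step 1: Reduction to rescalings.** It suffices to bound every $G(x)$ by the right side of (3) when all $w_e>0$. Indeed, that bound then extends to all matrices by continuity.

Now let the $W_i$ be invertible, and let $W_i^\star$ be optimal in (2) for their product. Put
$$T_i=W_i^\star\cdots W_1^\star(W_i\cdots W_1)^{-1}.$$
Then $T_0$ and $T_n$ are the identity, and $W_i^\star=T_iW_iT_{i-1}^{-1}$. Take singular value decompositions $T_i=U_i\Sigma_iV_i^\top$, with identity factors at $i=0,n$. We obtain
$$\|W_i^\star\|_F=\|\Sigma_i(V_i^\top W_iV_{i-1})\Sigma_{i-1}^{-1}\|_F.$$
Replacing each $W_i$ by $V_i^\top W_iV_{i-1}$ changes no value of $h$. After this replacement, $h[1,n]=G(x)$ for the potential given by the diagonals of $2\log\Sigma_i$. This yields (3) for invertible matrices, and continuity yields it in general.

**Step 2: Flows.** Assume from now on that all $w_e>0$. A *flow* on an interval of layers is a nonnegative function on its edges, with inflow equal to outflow at each interior vertex.

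Every flow $F$ on $[1,n]$ satisfies $\sum_eF_e\nabla_ex=0$. Therefore
$$\sum_e\mathrm{kl}(F_e,w_e)-G(x)=\sum_e\mathrm{kl}\big(F_e,w_e\exp(\nabla_ex)\big)\ge0.\tag{7}$$

On layers $[1,n-m]$, minimize $\sum_e w_e\exp(\nabla_ey)$ over functions $y$ that vanish on levels $0$ and $n-m$. A minimizer exists: on a sublevel set the increments are bounded above and sum to zero along each full path, so $y$ is bounded.

At the minimizer, $f_e=w_e\exp(\nabla_ey)$ is a positive flow, by the first-order conditions. Hence
$$\sum_e\mathrm{kl}(f_e,w_e)=\sum_e(w_e-f_e)\le h[1,n-m].$$
Define $f'$ in the same way on layers $[m+1,n]$.

Put $b_e=\mathrm{kl}(f_e,w_e)+\mathrm{kl}(f'_e,w_e)$, omitting any undefined term. Then
$$B:=\sum_eb_e\le h[1,n-m]+h[m+1,n].$$
For each layer $i$ of the overlap $[m+1,n-m]$, let
$$d_i=\sum_{e\text{ in layer }i}\Big(\sqrt{f_e}-\sqrt{f'_e}\Big)^2.$$
Lemma 8 gives $\sum_id_i\le2B$.

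**Step 3: Choosing two layers.** We claim that the overlap contains layers $p\le q$ with
$$(p-1)d_p+(n-q)d_q\le2\vartheta B.\tag{8}$$
Taking $p=q$ with $d_p$ minimal gives the bound $2Bn/(n-2m)$.

For the other bound, suppose $k=\lfloor n/2\rfloor>m$. Put $\Lambda=\sum_{j=m}^{k-1}1/j\ge\log(k/m)$. Weighted averaging gives
$$\min_{m<p\le k}(p-1)d_p\le\frac1\Lambda\sum_{m<i\le k}d_i,\qquad
\min_{n-k<q\le n-m}(n-q)d_q\le\frac1\Lambda\sum_{n-k<i\le n-m}d_i.$$
The two ranges are disjoint, so the minima sum to at most $2B/\Lambda$. This proves (8).

**Step 4: Splicing on $[p,q]$.** Orient each edge in these layers forward if $f_e\ge f'_e$ and backward otherwise. Give it the weight $|f_e-f'_e|$. After all vertices on levels $p-1$ and $q$ are merged into one, these weights form a circulation. Decompose it into weighted simple directed cycles.

In the original graph, each piece is either an interior cycle or a path that meets the two outer levels only at its endpoints. Let $\xi$ be the sum of the paths that end on level $q$, with backward edges counted negatively. Set $F=f-\xi$ on $[p,q]$. It has three properties.

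1. Each $F_e$ lies between $f_e$ and $f'_e$, and $F$ is a flow on $[p,q]$.
2. On layer $p$, $F\le f$. A path that uses this layer backward ends on level $p-1$, so it is not part of $\xi$.
3. On layer $q$, $F\le f'$. The difference $F-f'$ is the sum of the remaining pieces, and none of them uses this layer forward.

By convexity and the first property, $\mathrm{kl}(F_e,w_e)\le b_e$ on $[p,q]$.

**Step 5: Extending to both ends.** For $i=p-1,\dots,1$ and each edge $e$ of layer $i$ with head $v$, set
$$F_e=f_e\,\frac{F^{\rm out}(v)}{f^{\rm out}(v)},$$
where the superscript denotes total outflow. Since $f$ is conserved at $v$, so is $F$. By induction, $F\le f$ on these layers. Also,
$$\sum_{e\text{ in layer }i}\big(\sqrt{f_e}-\sqrt{F_e}\big)^2
=\sum_{v\text{ on level }i}\Big(\sqrt{f^{\rm out}(v)}-\sqrt{F^{\rm out}(v)}\Big)^2
\le\sum_{e\text{ in layer }i+1}\big(\sqrt{f_e}-\sqrt{F_e}\big)^2,$$
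by the reverse triangle inequality at each vertex. On layer $p$ this sum is at most $d_p$, so the same bound holds on each of the $p-1$ earlier layers.

Extend symmetrically to the right, using $f'$ and inflows. On each of the $n-q$ later layers, $F\le f'$ and the corresponding sum is at most $d_q$.

Now $F$ is a flow on $[1,n]$. Applying (6) outside $[p,q]$, then Minkowski's inequality and (8), gives
$$\Big(\sum_e\mathrm{kl}(F_e,w_e)\Big)^{1/2}\le\sqrt B+\sqrt{2\big((p-1)d_p+(n-q)d_q\big)}\le(1+2\sqrt\vartheta)\sqrt B.$$
Together with (7), this proves the theorem. □

## D BASES FOR LINEAR NETWORKS

Let an interval $I=[a,b]$ with $b<L$ have $n=r|I|$ layers and weight product $A$. Let $\Pi$ project onto the span of the centered representation $Z^t_{a-1}$. Since biases are free, a competing product $A'$ is feasible exactly when $A'\Pi=A\Pi$. The singular values of $A'$ dominate those of $A'\Pi$, so (2) gives
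$$c(I)=n\sum_j\sigma_j(A\Pi)^{2/n}.\tag{9}$$
Under the interpolation loss, (9) also holds for $b=L$.

### D.1 Upper bounds

*Proof of Theorem 4(ii) and (iii).* Replace each of the first $P$ blocks by an optimal factorization of its own $A\Pi$, with biases adjusted. The monitored representations are unchanged, and hence so are $c$ and $g$. Every inner window now has $A\Pi=A$. By (9), its gain equals the quantity $h$ of its new layers, so Theorem 3 applies to inner window gains.

Given a set of lengths containing 2, query $[P]$ and the routes $R_I$ of the following windows:

- the $P$ windows that end at $L$;
- all inner windows of the given lengths, at most $P$ for each length.

This determines $g_0$ and the gains of the queried windows. For any window $I$, let $\widehat g(I)$ be the largest gain of a queried window contained in $I$. Then $\widehat g\le g$. By (1), it remains to prove $g\le D\widehat g$ on inner windows.

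For (ii), use the lengths $k_1=2$ and $k_{j+1}=\lceil(1+\delta)k_j\rceil$. At most $\log_{1+\delta}P$ of them are at most $P$. If $k_j<|I|<k_{j+1}$, apply Theorem 3 with $n=r|I|$ and $m=r(|I|-k_j)\le\delta n$. Both subwindows have $k_j$ blocks and were queried. Since $\lfloor n/2\rfloor\ge n/3$, we have $\vartheta\le1/\log(1/(3\delta))$. Therefore
$$g(I)\le2(1+2\sqrt\vartheta)^2\,\widehat g(I)\le D\,\widehat g(I).$$

For (iii), put $k_1=2$ and $k_{j+1}=\lfloor3k_j/2\rfloor$, so that $k_j\ge1+(3/2)^{j-1}$. If $k_j<|I|\le k_{j+1}$, the same application has $m\le n/3$ and $\vartheta\le3$. Since $2(1+2\sqrt3)^2<40$, some subwindow of length $k_j$ has gain at least $g(I)/40$.

Query only the lengths $k_1,k_{1+s},k_{1+2s},\dots$ that are at most $P$. There are at most $1+s^{-1}\log_{3/2}P$ of them. Every inner window reaches one of these lengths in at most $s$ reductions. □

### D.2 Lower bounds

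Place linear channels in parallel, use an affinely spanning sample, and take the interpolation loss. All products are diagonal. By (9), $g_0=0$ and $g$ is the sum of the vectors (4). Thus every element of the convex cone $\mathcal K$ generated by the $g^w$ is realized by a network.

An idle weight $\sqrt{\alpha_0}$ sets $g_0=\alpha_0$ and leaves $g$ unchanged. A channel of constant profile raises $J_t$ and changes no gain. We use such a channel to give the checkpoints being compared equal objective values.

**Lemma 9.** *Let $I$ be a nonempty interval. The vectors $g^w$ with $w$ constant on $I$ span the space of all vectors that vanish on the windows contained in $I$. In particular, taking $|I|=1$, the cone $\mathcal K$ spans the whole space.*

*Proof.* These $g^w$ vanish on the windows contained in $I$. Suppose $\sum_{I'\not\subseteq I}\beta_{I'}g^w(I')=0$ for all such $w$.

Regard each $\prod_{i\in I'}w_i^{1/|I'|}$ as a monomial in the common value on $I$ and the variables outside $I$. It is not linear, because some outside variable has exponent $1/|I'|\le1/2$. It determines $|I'|$ and $I'\setminus I$, hence one endpoint of $I'$, and hence $I'$ itself. Distinct monomials with real exponents are linearly independent, so every $\beta_{I'}$ is zero. □

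*Proof of Theorem 4(i).* Proposition 2 gives the upper bound. Consider a family of fewer than $Q_P$ routes. By (1), some nonzero vector $(z_0,z)$ of full-route and window coordinates is invisible to all of them.

Suppose first that $z_0\ne0$, and normalize $z_0=1$. By Lemma 9, write $z=v-v'$ with $v,v'\in\mathcal K$. The checkpoints realizing $(1,v)$ and $(0,v')$ give identical answers. Their gains on $[P]$ are 1 and 0, so no finite distortion is possible.

Now suppose $z_0=0$. Choose an inclusion-minimal window $I=[a,b]$ with $z(I)\ne0$, and normalize $z(I)=k=|I|$. Take $u,u'$ from (5). Both lie in the closure of $\mathcal K$. Since
$$g^A(I')=|I'\cap A|-|I'|\,\mathbf1\{I'\subseteq A\},$$
inclusion–exclusion shows that $u-u'$ equals $k$ at $I$ and zero at every other window.

Hence $z-(u-u')$ vanishes on all windows contained in $I$. By Lemma 9, it equals $v-v'$ for some $v,v'\in\mathcal K$ with $v(I)=v'(I)=0$.

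The cone $\mathcal K$ spans the space, so it has an interior point $\kappa$. Adding an interior point of a convex cone to a point of its closure gives a point of the cone. Thus, for every $\eta>0$, both
$$g=u+v+\eta\kappa\qquad\text{and}\qquad g'=u'+v'+\eta\kappa$$
are realized by networks. They differ by $z$, so they give identical answers. Their gains on $R_I$ are
$$2(k-1)+\eta\kappa(I)\qquad\text{and}\qquad k-2+\eta\kappa(I).$$
For small $\eta$, the first exceeds twice the second. This rules out distortion $D\le2$. □

*Proof of Theorem 4(iv).* Let $g_{a,\mu}$ be the vector (4) for $w_a=\exp(-\mu)$ and $w_i=1$ elsewhere. It vanishes on windows that avoid $a$. On a window of length $k$ containing $a$, it equals
$$\gamma(\mu,k)=k\big(1-\exp(-\mu/k)\big)-\big(1-\exp(-\mu)\big).$$
For $\mu>0$ we have $0<\gamma(\mu,k)\le\min(\mu,k)$. Also, $\gamma(\mu,\mu)\ge\mu/2$ for $\mu\ge8$.

Put $\rho=\lceil10D\rceil$. Consider all pairs $(a,j)$ with $j\ge1$ for which $I_{a,j}=[a,a+\rho^{2j}-1]$ lies in $[L]$. For large $M$, use the checkpoints with
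$$g=\sum_{(a,j)}\alpha_{a,j}\,M^{-a}\rho^{-j}\,g_{a,\rho^{2j}}.$$
Test coordinate $(a,j)$ by the route $R_{I_{a,j}}$. The coefficients in Lemma 7 are bounded as follows.

- The coordinate's own coefficient is at least $M^{-a}\rho^j/2$.
- The coordinates $(a,i)$ with $i\ne j$ contribute at most $M^{-a}\sum_{i\ne j}\rho^{j-|i-j|}\le2M^{-a}\rho^j/(\rho-1)$.
- Coordinates with $a'<a$ contribute zero.
- Coordinates with $a'>a$ contribute $O(M^{-a-1})$ as $M\to\infty$.

Since $\rho-1>8D$, the lemma applies for large $M$. With $X=\log L/(2\log\rho)$, it gives
$$N^{\rm ad}\ge\sum_{j=1}^{\lfloor X\rfloor}(L+1-\rho^{2j})\ge L(X-3).$$

The same argument with $g=\sum_{a\le P}\alpha_aM^{-a}g_{a,1}$ and test windows $[a,a+1]$ gives $N^{\rm ad}\ge P$. Hence
$$N^{\rm ad}\ge P\max(1,X-3)\ge P(1+X)/5.\qquad\square$$

## E EXACT ROUTE VALUES FOR RELU NETWORKS

**Channels.** A *ReLU channel* has a strength $\alpha\ge0$ and is either plain or marked by a window $K=[a',b']$. Block $i$ maps the channel's scalar signal $y$ to $\alpha^{r/2}\psi_i(y)$. Here $\psi_i$ is the identity, except that in a marked channel
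$$\psi_{a'}(y)=\tfrac12\big(y+\max(y,0)\big),\qquad\psi_{b'}(y)=\tfrac12\big(y+\min(y,0)\big).$$
Both maps preserve signs and are positively homogeneous. Their composition is $y\mapsto y/2$.

On a finite sample, a signal passes unchanged through a ReLU once a large bias is added. The next layer's bias removes this offset. An identity block therefore uses the weight $\sqrt\alpha$ in each layer.

A marked block first computes $\sqrt{\alpha/2}\,y$, with an offset, and $\max(\pm\sqrt{\alpha/2}\,y,0)$. Its second layer combines them with weights $\sqrt{\alpha/2}$ and $\pm\sqrt{\alpha/2}$. Any further layers use the weight $\sqrt\alpha$. Every layer of a channel thus has penalty $\alpha$ and needs at most two neurons.

**The network.** Place $\nu$ channels, with strengths $\alpha_k$ and marks $K_k$, in parallel on inputs $x\in\mathbb R^\nu$. Unused neurons output zero. Add an idle weight $\sqrt{\alpha_0}$ on an extra input coordinate, and use the interpolation loss.

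Let $U$ be the total number of neurons. In each open orthant of $\mathbb R^\nu$, put more than $\nu2^U$ sample points, any $\nu+1$ of which are affinely independent.

**Lemma 10** (Exact gains). *This checkpoint has $g_0=\alpha_0$ and, for every window $I$,*
$$g(I)=\beta(r|I|)\sum_{k:\,K_k\subseteq I}\alpha_k,\qquad\beta(n)=n\big(1-4^{-1/n}\big).$$
*The sum is over marked channels. For $n\ge4$, we have $1<\beta(n)<3/2$.*

*Proof.* Fix any interval $I$ and put $n=r|I|$. Let $\chi_k=1$ if channel $k$ is marked by a window contained in $I$, and $\chi_k=0$ otherwise. We show that
$$c(I)=n\sum_k\alpha_k4^{-\chi_k/n}.\tag{10}$$

For the upper bound, delete the idle weight and keep each channel with $\chi_k=0$. A channel with $\chi_k=1$ multiplies its signal by $\alpha_k^{n/2}/2$ across $I$. Replace it by a chain with weight $2^{-1/n}\sqrt{\alpha_k}$ in each layer.

For the lower bound, choose an orthant as follows. Take $x_k>0$ if $I$ contains the left endpoint of $K_k$, and $x_k<0$ otherwise. On the sample points in this orthant, the signals entering and leaving $I$ are $Cx$ and $\Gamma Cx$, for diagonal matrices $C$ and $\Gamma$. Here $C_{kk}>0$ whenever $\alpha_k>0$, and the choice of signs gives
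$$\Gamma_{kk}=\alpha_k^{n/2}2^{-\chi_k}.$$

Consider any feasible weights $W_1,\dots,W_n$ for $I$. There are at most $2^U$ activation patterns, so some $\nu+1$ sample points in the orthant share one. On those points the competitor agrees with an affine map whose linear part is
$$A=E_nW_n\cdots E_1W_1,$$
where each $E_i$ is a diagonal zero-one matrix.

The points are affinely independent, and all coordinates of the entering representation other than the signals are constant. So the submatrix of $A$ on the signals with $\alpha_k>0$ equals the corresponding submatrix of $\Gamma$. Passing to a submatrix cannot increase singular values. By (2),
$$\sum_i\|W_i\|_F^2\ge\sum_i\|E_iW_i\|_F^2\ge n\sum_j\sigma_j(A)^{2/n}\ge n\sum_k\Gamma_{kk}^{2/n}.$$
This proves (10).

A single block contains no window, so $c(\{i\})=r\sum_{k\ge1}\alpha_k$. The formulas for $g_0$ and $g$ follow. Finally, $\beta$ increases strictly from $\beta(2)=1$ towards $\log4<3/2$. □

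*Proof of Theorem 5(i).* Proposition 2 gives the upper bound. For the lower bound, use one channel of strength $\alpha_KM^{|K|}$ for each window $K$, together with the idle weight. Let the $Q_P$ parameters $\alpha_0$ and $\alpha_K$ range over $[0,2]$. Add a plain channel whose strength keeps $J_t$ constant. By Lemma 10, all gains are linear in these parameters.

Test $\alpha_0$ by the route $[P]$, whose gain is $\alpha_0$. Test $\alpha_K$ by $R_K$. Its own coefficient exceeds $M^{|K|}$. The other contributions come from $\alpha_0$ and from proper subwindows of $K$, and total at most $\frac32Q_PM^{|K|-1}$. For $M>3DQ_P$, Lemma 7 gives $N^{\rm ad}\ge Q_P$. □

*Proof of Theorem 5(ii).* There are $\binom{\lceil L/2\rceil+1}{2}\ge L^2/8$ windows longer than $L/2$, and each route has at most one. So some $I=[a,b]$ is not a window of any route in the family.

Give the first checkpoint two channels of unit strength, marked by $[a,b]$ and $[a-1,b+1]$. Give the second two such channels, marked by $[a-1,b]$ and $[a,b+1]$. If a mark does not fit in $[L]$, make that channel plain. Both checkpoints have $J_t=2rL$ and $g_0=0$.

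For every window $I'$,
$$\mathbf1\{[a,b]\subseteq I'\}+\mathbf1\{[a-1,b+1]\subseteq I'\}-\mathbf1\{[a-1,b]\subseteq I'\}-\mathbf1\{[a,b+1]\subseteq I'\}=\mathbf1\{I'=I\}.$$
By Lemma 10, their window gains differ only at $I$, so they agree on the whole family. The route $R_I$ has gain $\beta(r|I|)>1$ at the first checkpoint and zero at the second. Both headrooms are at most $2\beta(rL)<3$. □
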